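# Matching Offline Greedy Online via Multiscale Repair: Applications in Product Ranking and Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline-to-online transformations preserve the worst-case approximation factor of a greedy algorithm. On real data, greedy usually does much better than that factor. We show that its actual performance can be preserved, against an adversary and with bandit feedback. We consider monotone submodular maximization under a cardinality constraint and, more generally, product ranking on a fixed number of pages. For every fixed $\varepsilon>0$ we give a polynomial-time learner that cuts time into windows. Up to $\varepsilon$ per round, it earns what an $\varepsilon$-accurate greedy algorithm is sure to earn when shown each window's rewards in advance. The learner therefore inherits whatever approximation ratio this algorithm has on the realized data, without knowing the ratio or the reason it holds. Three lower bounds explain the form of the result. Greedy's value on the whole horizon cannot be matched unless NP = RP. Polynomial dependence on $1/\varepsilon$ is impossible, even when greedy is exactly optimal on every mixture of the rewards. Finally, the doubly exponential dependence of our horizon on a power of $1/\varepsilon$ is necessary.

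*Key words:* Offline-to-online, Greedy algorithms, Instance-dependent guarantees, Submodular maximization, Product ranking, Bandit feedback.

## 1. Introduction

A platform must repeatedly choose an assortment or a ranking before it sees demand. The offline problem is NP-hard, and the usual remedy is a greedy algorithm. Niazadeh, Golrezaei, Wang, Susan and Badanidiyuru (2021) set out to build online learners that perform as well as such offline algorithms. They attach a Blackwell algorithm to each greedy step and obtain vanishing regret against $\gamma$ times the optimum, where $\gamma$ is greedy's worst-case factor.

This transfers one particular analysis of greedy, which can be far from greedy's performance. Offline greedy is often within a few percent of optimal (Balkanski et al. 2021), and the $\gamma$-regret in the experiments of Niazadeh et al. is negative.

The gap appears even for a constant reward. Split the items into $k$ equal groups, and let $f(S)$ be the fraction of groups that $S$ meets. Greedy with $k$ picks has value $1$. Now let every step pick a uniformly random item in every round. By symmetry, the average vector payoffs tend to zero, so every Blackwell requirement is met. Yet the expected reward is only $1-(1-1/k)^k$. This leads to our question:

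> *Can an efficient learner, facing an adversary, earn what the offline greedy algorithm earns on the data that actually arrive?*

Let $G_\varepsilon(f)$ be the smallest value of a greedy run on $f$ whose errors add up to at most $\varepsilon$. For a window $I$ of consecutive rounds, let $f_I$ be the average reward function on $I$. There are $n$ items and $k$ slots.

**Matching greedy on the realized data.** Our main result, Theorem 3, is a learner whose actions $\pi_t$ satisfy

$$
\mathbb E\sum_{t=1}^T f_t(\pi_t)\ \ge\ \mathbb E\sum_{I\in\mathcal I}|I|\,G_\varepsilon(f_I)-\varepsilon T. \tag{1}
$$

Here $\mathcal I$ is a random partition of the horizon into windows, drawn independently of the rewards. For fixed $\varepsilon$, the running time and the required horizon are polynomial, even with bandit feedback.

Suppose, for instance, that $\varepsilon$-accurate greedy would have reached 95% of the optimum on every window. Then the learner reaches 95% of the optimum in hindsight, up to $\varepsilon$ per round. The hypothesis concerns only the realized sequence. The learner is given no function class and no proof of the ratio.

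**A transformation that does not use the offline analysis.** We first show how to run any algorithm with a bounded number of learnable maximization steps online (Theorems 1 and 2). On most windows, the solution fixed *before* the window is a valid approximate run on that window's rewards. Greedy has $k$ steps, far too many for this to be efficient. The main technical work replaces them by a number of stages independent of $k$. We then show that a ranking with no large defect in any stage is about as good as some true $\varepsilon$-accurate greedy run.

**Lower bounds.** Theorem 4 shows that the windows cannot be replaced by the whole horizon, and that the dependence on $\varepsilon$ has the right form.

**Table 1.** Benchmarks attainable up to $\varepsilon$ per round, for a cardinality constraint.

| Benchmark | Rewards | Rounds | Source |
|---|---|---|---|
| $(1-1/e)\cdot$ optimum | adversarial | $\mathrm{poly}(n,1/\varepsilon)$ | Streeter and Golovin (2008), Niazadeh et al. (2021) |
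| Robust greedy value | one fixed function, with noise | $\mathrm{poly}(n,1/\varepsilon)$ | Tajdini et al. (2024) |
| Greedy on windows | adversarial, full information | $(2k\log n)^{C}$, with $C=\exp(\varepsilon^{-\Theta(1)})$ | Theorems 3 and 4(b) |
| Greedy on windows | adversarial, bandit | $n^2(2k\log n)^{C}$ | Theorem 3 |
| Greedy on the whole horizon | adversarial | NP-hard | Theorem 4(c) |

The constant $C$ is very large, so these results concern what is possible in polynomial time. We do not treat rankings with an unbounded number of pages, the double greedy algorithm, or adaptive adversaries.

### 1.1. Further Related Work

*Offline-to-online transformations.* Kakade et al. (2009) treat linear rewards, and Streeter and Golovin (2008) treat submodular greedy. Later work improves factors and rates for specified classes (Harvey et al. 2020, Pedramfar and Aggarwal 2024, Aggarwal and Du 2026, Wan and Zhang 2026). Tajdini et al. (2024) argue that $\gamma$-regret is too weak. For a fixed function observed with noise, they compare with approximate greedy runs, and our benchmark is modeled on theirs. To our knowledge, no guarantee like (1) was known for adversarial submodular rewards.

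*Opportunistic approachability.* Bernstein et al. (2014) and Marinov et al. (2026) obtain guarantees that adapt to the convex hull of the adversary's plays. They work with explicit finite-dimensional payoffs. Submodular rewards span a space of exponential dimension.

*Multiscale algorithms.* Our tree of windows and the random choice of a level come from the swap regret algorithms of Dagan et al. (2024) and Peng and Rubinstein (2024). They also appear in selective prediction (Drucker 2013, Qiao and Valiant 2019). Those swap regret algorithms use a no-regret learner for the whole problem, which is NP-hard to provide here. We let each level repair the solution of the level above it. Iterating modifications to a random depth is also used by Zhang et al. (2024) and Cai et al. (2024). Grouping greedy steps into blocks is familiar from parallel algorithms (Balkanski et al. 2019).

*Separations.* Our oracle lower bounds use a chain of hidden solutions, as do Hazan and Koren (2016) and Bun (2020). One of them uses a search for a heavy prefix, in the spirit of Bun et al. (2015). In the separations of Oki and Sakaue (2024) and Pedramfar et al. (2026), sums of easy functions are hard. In ours, greedy performs well on every mixture.

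**Organization.** Section 2 defines the model. Section 3 describes the offline structure we need. Sections 4 and 5 give the transformation under full information and bandit feedback. Section 6 proves the main result and states the lower bounds, which are proved in the appendix.

## 2. Preliminaries and Notation

### 2.1. Offline Optimization and the Greedy Benchmark

A *list* $\pi$ has at most $k$ entries, each an item of $[n]$ or a blank. Repetitions are allowed, short lists are padded with blanks, and $n\ge2$. We write $\pi[i]$ for the first $i$ entries. A set function is applied to a list through its set of items, and $h(A\mid S)=h(A\cup S)-h(S)$.

The $k$ positions form $P$ pages of equal size. A *$P$-page reward* is a function

$$
f(\pi)=\sum_{p=1}^P h_p\big(\pi[pk/P]\big)\in[0,1],
$$

where each $h_p$ is nonnegative, monotone and submodular. This is the ranking model of Asadpour et al. (2023), with customers who inspect a whole number of pages. The case $P=1$ is submodular maximization under a cardinality constraint. Rewards are averaged by averaging each $h_p$. The learner can evaluate only $f$.

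Let $F_i=\sum_{p:\,pk/P\ge i}h_p$. Appending item $j$ to $\sigma[i-1]$ gains $F_i(j\mid\sigma[i-1])$. The best available gain is the *rate*

$$
\rho_i(\sigma)=\max_{j\in[n]}F_i\big(j\mid\sigma[i-1]\big).
$$

Rates are nonincreasing in $i$ along every list. An *exact greedy step* appends an item whose gain equals the rate.

**Definition 1 (Greedy benchmark).** For a list $\sigma$ of length $k$, put $U(\sigma)=f(\emptyset)+\sum_{i\le k}\rho_i(\sigma)$. The *slack* of $\sigma$ is $U(\sigma)-f(\sigma)$, the sum of its errors over all steps. Define

$$
G_\varepsilon(f)=\min\{f(\sigma):\ \sigma\text{ has slack at most }\varepsilon\}.
$$

Thus $G_0(f)$ is greedy's value under the worst tie-breaking. The benchmark of Tajdini et al. corresponds to $\min_\sigma U(\sigma)$, which is at most $G_\varepsilon(f)+\varepsilon$.

### 2.2. Adversarial Online Learning

An oblivious adversary fixes rewards $f_1,\dots,f_T:\mathcal C\to[0,1]$ on a feasible set $\mathcal C$. In round $t$ the learner plays $\pi_t\in\mathcal C$. With *full information*, it then gains a value oracle for $f_t$. With *bandit feedback*, it sees only $f_t(\pi_t)$, or a $[0,1]$-valued observation with that mean, such as a click. The $\gamma$-regret is $\gamma\max_\pi\sum_tf_t(\pi)-\mathbb E\sum_tf_t(\pi_t)$.

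### 2.3. The Hedge Algorithm

We use the following standard fact (Cesa-Bianchi and Lugosi 2006). Run Hedge for $M$ steps on $A$ experts with rewards in $[0,1]$. The reward vectors may be random, provided each is independent of Hedge's current draw given the past. Then Hedge's expected average reward is at least that of any fixed expert, minus $\sqrt{(\ln A)/M}$. The same holds if Hedge is fed conditionally unbiased $[0,1]$-valued estimates of the rewards.

## 3. Algorithms for the Offline Problem: Staged Systems

In Sections 3–5, the feasible set is arbitrary and the rewards come from any convex family.

**Definition 2 (Staged system).** A *staged system* has states $z=(z_1,\dots,z_N)$ in a product set, an action $y(z)\in\mathcal C$ for each state, and a parameter $K\ge0$. Each stage $i$ has three components.

1. A *score* $u_i(z,f)\in[0,1]$, which is affine in $f$ and depends on $z$ only through $z_1,\dots,z_i$.
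2. A real-valued *defect* $\Delta_i(z,f)$.
3. A randomized online *repair routine*. Started from $z$, it runs for a given number $M$ of steps. In step $s$ it proposes a state $z^s$ that differs from $z$ only in coordinate $i$, and then observes a reward $g_s$. For every fixed sequence $g_1,\dots,g_M$ with average $\bar g$,

$$
\frac1M\sum_{s=1}^M\mathbb E\,u_i(z^s,g_s)\ \ge\ u_i(z,\bar g)+\Delta_i(z,\bar g)-\sqrt{K/M}. \tag{2}
$$

The learner never computes a defect. The definition mentions neither an optimum nor an approximation factor.

**Example 1.** Suppose step $i$ of an offline algorithm chooses $z_i$ to maximize a score $u_i$, given $z_1,\dots,z_{i-1}$. Let $\Delta_i$ be the amount by which $z_i$ falls short of this maximum. Any learner with regret $\sqrt{KM}$ for this single step is a repair routine.

Several algorithms treated by Niazadeh et al. have this form. Frank–Wolfe with $N$ iterations has $N$ linear steps, whose scores can be rescaled to $[0,1]$. Their variant of the reserve price algorithm of Roughgarden and Wang (2019) maximizes one score that is separable across bidders. Greedy itself has $N=k$ steps, with $u_i=f(\pi[i])$ and Hedge as the routine.

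## 4. Online Algorithm with Full Information Feedback

### 4.1. Overview of the Algorithm

Fix $\eta\in(0,1/4]$ and set

$$
D=\lceil\eta^{-N-2}\rceil,\qquad M=9\lceil K+N\rceil D^2,\qquad \Phi(z,f)=\sum_{i=1}^N\eta^i u_i(z,f)\in[0,\tfrac13].
$$

The weights make a real improvement at one stage outweigh any damage to later stages.

Let $T'$ be the largest multiple of $M^D$ not exceeding $T$. The window $[T']$ has level $0$. Each window of level less than $D$ splits into $M$ consecutive children of equal length. Each window $I$ that the algorithm uses receives a state $z_I$ before its first round.

> **Algorithm 1 (Multiscale Repair).**
>
> 1. Draw $j$ uniformly from $\{0,\dots,D-1\}$. Give the root an arbitrary state.
> 2. When a window $I$ of level less than $j$ begins, start fresh copies of the $N$ routines from $z_I$. Also start a fresh copy of Hedge with $N+1$ experts.
> 3. When a child $J$ of $I$ begins, expert $0$ recommends $z_I$ and expert $i$ recommends the proposal of routine $i$. Let $z_J$ be the recommendation drawn by Hedge.
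> 4. When $J$ ends, pass $f_J$ to the routines. An expert that recommended $z$ receives $\Phi(z,f_J)$.
> 5. Throughout each window $I$ of level $j$, play $y(z_I)$.

The partition $\mathcal I$ consists of the windows of level $j$. Any rounds after $T'$ form one more window, with an arbitrary state.

### 4.2. Analysis

**Theorem 1 (Full information transformation).** *Let $T\ge M^D/\eta$, and let $I\in\mathcal I$ be the window containing a uniformly random round. Then*

$$
\Pr\Big[\max_i\Delta_i(z_I,f_I)>3\eta\Big]\le2\eta .
$$

*Proof.* Imagine running steps 2–4 at every level less than $D$. This defines states for all windows independently of $j$, and does not change the law of the play. Call $I$ *bad* if some defect $\Delta_i(z_I,f_I)$ exceeds $3\eta$.

Fix a window $I$ with children $J_1,\dots,J_M$, and condition on $z_I$. The routines started at $I$ use fresh randomness. They face the fixed sequence $f_{J_1},\dots,f_{J_M}$, whose average is $f_I$.

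Since scores are affine, expert $0$ earns $\Phi(z_I,f_I)$ on average. Expert $i$ leaves the scores of earlier stages unchanged, and loses at most $\sum_{l>i}\eta^l\le2\eta^{i+1}$ on later stages. If $\Delta_i(z_I,f_I)>3\eta$, then (2) shows that it earns at least

$$
\Phi(z_I,f_I)+\eta^{i+1}-\sqrt{K/M}
$$

in expectation. Both $\sqrt{K/M}$ and Hedge's average regret are at most $1/(3D)$. Therefore

$$
\mathbb E\Big[\frac1M\sum_{s=1}^M\Phi(z_{J_s},f_{J_s})\,\Big|\,z_I\Big]\ \ge\ \Phi(z_I,f_I)+\eta^{N+1}\mathbf 1[I\text{ is bad}]-\frac2{3D}.
$$

For a uniformly random window $I$ of level $l$, let $V_l=\mathbb E\,\Phi(z_I,f_I)$ and $p_l=\Pr[I\text{ is bad}]$. We have shown that $V_{l+1}\ge V_l+\eta^{N+1}p_l-2/(3D)$. Summing over $l<D$ and using $V_D-V_0\le1/3$ gives $\eta^{N+1}\sum_{l<D}p_l\le1$. Hence $\frac1D\sum_{l<D}p_l\le\eta$. The rounds after $T'$ add at most $\eta$ to the probability. ∎

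**Example 1 (continued).** On most windows, $z_I$ is a run of the offline algorithm on $f_I$ in which every step is $3\eta$-optimal. Suppose that on every window average, runs with $\xi$-optimal steps have value at least $\gamma\max f_I-\delta N\xi$. This is the single-run robustness of Niazadeh et al. Since $\sum_I|I|\max f_I\ge\max\sum_tf_t$, the $\gamma$-regret is at most $(3\delta N+2)\eta T$. Their stronger hypothesis of extended robustness is not needed.

## 5. Online Algorithm with Bandit Feedback

A *sample* of $g$ at $y\in\mathcal C$ is a fresh $[0,1]$-valued random variable with mean $g(y)$.

**Definition 3 (Sampled system).** A staged system is *$Q$-sampled* if it has the following two properties.

1. Each score $u_i(z,f)$ is the value of $f$ at a feasible point determined by $i$ and $z$.
2. Each routine satisfies (2) when, in place of $g_s$, it receives samples of $g_s$ at no more than $Q$ feasible points, named at the start of step $s$.

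Put $Q'=NQ+N(N+1)$. One step of the routines and of Hedge in Algorithm 1 needs at most $Q'$ samples.

For each sample of $f_J$ at a point $y$, draw an independent uniform round $t\in J$ and use $f_t(y)$, or a noisy observation of it. Call Algorithm 1 with these samples, supplied at no cost, the *ideal process*. The bandit learner obtains the same sample by playing $y$ in round $t$.

**Theorem 2 (Bandit transformation).** *For a $Q$-sampled system, the ideal process satisfies Theorem 1. If $T\ge Q'^2M^{3D}/\eta$, a bandit learner earns, in expectation, at least the reward of the ideal process minus $2\eta T$.*

*Proof.* The samples give unbiased $[0,1]$-valued estimates of $\Phi$, so the proof of Theorem 1 applies unchanged.

There are at most $W=Q'M^D$ sample slots, and their rounds can all be drawn at the outset. Two given slots coincide with probability at most $M^D/T'\le2M^D/T$. So some two slots coincide with probability at most $W^2M^D/T\le\eta$. In that case the learner plays arbitrarily.

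Otherwise it collects every sample and reproduces the ideal process. Its actions then differ from those of the ideal process in at most $W\le\eta T$ rounds. ∎

**Example 1 (finished).** Greedy with one stage per position is $n$-sampled. However, $N=k$ makes the horizon doubly exponential in $k$. The next section removes this dependence.

## 6. Applications to Product Ranking and Submodular Maximization

**Theorem 3 (Matching greedy online).** *For $\varepsilon\in(0,1)$ and $P\ge1$, there is $C=\exp(\mathrm{poly}(P/\varepsilon))$ such that (1) can be achieved on every sequence of $P$-page rewards:*

- *with full information, if $T\ge(2k\log n)^C$;*
- *with bandit feedback, if $T\ge n^2(2k\log n)^C$.*

*Each round takes time $C\cdot\mathrm{poly}(n,k,\log T)$ and at most $Cnk$ evaluations. The partition $\mathcal I$ has at most $(2k\log n)^C$ windows, and its law does not depend on the rewards.*

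**Corollary 1 (Inheriting greedy's ratio).** *If $G_\varepsilon(f_I)\ge\gamma\max_\pi f_I(\pi)-\beta$ for every window $I$, then the learner has $\gamma$-regret at most $(\beta+\varepsilon)T$. It need not know $\gamma$ or $\beta$.*

*Proof.* Combine (1) with $\sum_I|I|\max f_I\ge\max\sum_tf_t$. ∎

As an illustration, take $P=1$ and $f_t(S)=\sum_{L\in\mathcal L}\phi_{t,L}(|S\cap L|)$. Here $\mathcal L$ is an unknown laminar family, such as a product taxonomy, and the $\phi_{t,L}$ are adversarial nonnegative, nondecreasing concave functions. Every window average is then $\mathrm M^\natural$-concave. For such functions, a greedy run has value at least the optimum minus its slack (Oki and Sakaue 2024). The bandit learner therefore has *ordinary* regret at most $2\varepsilon T$.

### 6.1. Casting Greedy as a Staged System

Let $q=\lceil20P^2/\varepsilon\rceil$, $m_0=3q^3$ and $\Lambda=8q^42^{m_0}$. Define

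$$
\ell_1=\max\{q,\lceil k/\Lambda\rceil\},\qquad \ell_{b+1}=\ell_b+\lfloor\ell_b/q\rfloor,
$$

$$
k_0=\min\{k,q^4\},\qquad k_b=k_{b-1}+q^2\ell_b .
$$

The first $k_0$ positions form the *head*. *Block* $b$ consists of positions $k_{b-1}+1,\dots,k_b$. Let $m\ge0$ be the largest index with $k_m\le k$. A state is a list $\pi$ that is blank after position $k_m$, and its action is $\pi$ itself.

Since $\ell_b\ge q$, we have

$$
1+\frac1{2q}\le\frac{\ell_{b+1}}{\ell_b}\le1+\frac1q,\qquad k_b\le q^4+q^2(2q+1)\ell_b\le4q^3\ell_b. \tag{3}
$$

In particular, $\ell_b$ at least doubles every $2q$ blocks. As $k\le\Lambda\ell_1$, it follows that $m=O(q\log\Lambda)=O(q^4)$.

There is one stage for each head position, followed by one for each block. So $N=k_0+m=O(q^4)$, whatever the value of $k$.

- Head position $i$ has score $f(\pi[i])$ and defect $\rho_i(\pi)-\big(f(\pi[i])-f(\pi[i-1])\big)$. Its routine is Hedge over the items.
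- Block $b$ has score $f(\pi[k_b])$ and defect $H_b/(q+1)-v_b/q^2$, where

$$
v_b=f(\pi[k_b])-f(\pi[k_{b-1}]),\qquad H_b=\max_{|A|\le q\ell_b}F_{k_b}\big(A\mid\pi[k_b]\big).
$$

A small block defect says that no set of $q\ell_b$ further items adds much more per position than the block did.

### 6.2. Repairing a Block

Computing $H_b$ is NP-hard. But a small share of it can be collected almost without loss, by stopping the online greedy algorithm of Streeter and Golovin (2008) early.

**Lemma 1.** *The system above has routines satisfying (2) with $K=k^2\ln n$, and it is $nk$-sampled.*

*Proof.* The claim is immediate for head positions. Fix a block $b$, write $\ell=\ell_b$, and cut all lists at position $k_b$.

In each step, the routine blanks $\ell$ uniformly random positions of block $b$, which gives a list $\tau^0$. It refills these positions one at a time, giving $\tau^1,\dots,\tau^\ell$. The $l$-th item is drawn by the $l$-th of $\ell$ copies of Hedge. That copy's reward for item $j$ is the value under $g_s$ of $\tau^{l-1}$ with $j$ in the $l$-th vacated position. These rewards are values at $n\ell$ feasible points known at the start of the step, so samples suffice.

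Let $X_l=\frac1M\sum_s\mathbb E\,g_s(\tau^l)$, where $\tau^l$ is the list built in step $s$. Compute $v_b$ and $H_b$ for $\bar g$.

Each entry of the block survives the blanking with probability $1-1/q^2$. By submodularity, a surviving entry gains at least as much as it did in $\pi$. Hence

$$
X_0\ge\bar g(\pi[k_b])-v_b/q^2. \tag{4}
$$

Let $A$ be a nonempty set attaining $H_b$, and let $F^s$ be the function $F_{k_b}$ of $g_s$. Filling a blank of a list $\tau$ with $j$ raises $g_s$ by at least $F^s(j\mid\tau)$. Indeed, the terms of $F^s$ see the whole list, and the other terms are monotone. With monotonicity and submodularity, this gives

$$
\begin{aligned}
\sum_{j\in A}F^s(j\mid\tau^{l-1})&\ge F^s(A\mid\tau^0)-\big(F^s(\tau^{l-1})-F^s(\tau^0)\big)\\
&\ge F^s(A\mid\pi[k_b])-\big(g_s(\tau^{l-1})-g_s(\tau^0)\big).
\end{aligned}
$$

Average over $s$, take expectations, and compare the $l$-th copy of Hedge with the best item of $A$. Since $|A|\le q\ell$ and gains are nonnegative,

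$$
X_l-X_{l-1}\ge\frac{H_b-(X_{l-1}-X_0)}{q\ell}-\sqrt{\frac{\ln n}M}.
$$

Unrolling this recursion gives

$$
X_\ell-X_0\ge(1-e^{-1/q})H_b-\ell\sqrt{\frac{\ln n}M}\ge\frac{H_b}{q+1}-\sqrt{K/M}.
$$

Adding (4) proves (2). ∎

### 6.3. Small Defects Certify the Greedy Value

A state with small defects may have large slack. One overlooked item of modest value can inflate every rate. We therefore compare the state with a different list, obtained by inserting a few exact greedy steps. These steps remove the inflated rates and change the value only slightly.

**Lemma 2.** *If every defect of $\pi$ for $f$ is at most $1/(q^3N)$, then $f(\pi)\ge G_\varepsilon(f)-\varepsilon/2$.*

*Proof.* We construct a list $\sigma$ of length $k$ with

$$
U(\sigma)\le f(\pi)+10/q\qquad\text{and}\qquad f(\sigma)\ge f(\pi)-4P^2/q. \tag{5}
$$

Its slack is then at most $14P^2/q\le\varepsilon$. So $G_\varepsilon(f)\le f(\sigma)\le U(\sigma)\le f(\pi)+\varepsilon/2$, as claimed. Every construction below is cut off at length $k$.

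*Step 1: the tail.* The hypothesis gives $H_b\le\frac{q+1}{q^2}v_b+\frac{q+1}{q^3N}$. Since $\sum_bv_b\le1$ and $q\ge20$, every $a\ge1$ satisfies

$$
(q+3)\sum_{b=a}^mH_b\le\sum_{b=a}^mv_b+\frac7q. \tag{6}
$$

Suppose a list contains $\pi[k_a]$ as a subsequence. Its *tail from $a$* is built as follows. For $b=a,\dots,m$, append $q\ell_b$ exact greedy steps and then block $b+1$ of $\pi$. Block $m+1$ consists of blanks. Because $k_{m+1}>k$, the result reaches length $k$.

When the greedy steps for $b$ begin, the list contains $\pi[k_b]$ and has length at least $k_b$. Their rates equal their gains, so these rates sum to at most $H_b$. Rates are nonincreasing, so each later rate is at most $H_b/(q\ell_b)$. By (3), block $b+1$ has at most $q(q+1)\ell_b$ entries. The rates of the whole tail therefore sum to at most

$$
(q+2)\sum_{b=a}^mH_b. \tag{7}
$$

*Step 2: the case $\ell_1=q$.* Let $\sigma$ be $\pi[k_1]$ followed by its tail from $1$. If $m=0$, let $\sigma=\pi$.

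By the bound on head defects, $f(\emptyset)$ plus the rates of the head is at most $f(\pi[k_0])+1/q\le2$. If there are positions after the head, then $k_0=q^4$, and each of the next $q^3$ rates is at most $2/q^4$. With (6) and (7),

$$
U(\sigma)\le f(\pi[k_0])+\frac3q+\sum_{b=1}^mv_b+\frac7q=f(\pi)+\frac{10}q .
$$

*Step 3: the case $\ell_1>q$.* Now $\ell_1\le2k/\Lambda$, and (3) gives $k_{m_0}\le4q^32^{m_0}\ell_1\le k/q\le k/P$. So the first $m_0$ blocks lie on the first page.

These blocks contain $q$ disjoint groups of $2q^2+1$ consecutive blocks. Some group $a,\dots,a'$ has $v_a+\dots+v_{a'}\le1/q$. By (3), $\ell_{a'}\ge2^q\ell_a\ge4q^3\ell_a\ge k_a$.

Let $\sigma$ consist of $q\ell_{a'}$ exact greedy steps, then $\pi[k_a]$, and then the tail from $a$. Let $A$ be the set chosen in the opening greedy steps. On the first page, $f=F_1=F_{k_{a'}}$. So $f(\emptyset)$ plus the rates of these steps equals

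$$
F_1(A)\le f(\pi[k_{a'}])+H_{a'}.
$$

Those rates sum to at most $1$. Hence each of the next $k_a$ rates is at most $1/(q\ell_{a'})$, and together they contribute at most $1/q$. With (6) and (7),

$$
U(\sigma)\le f(\pi[k_{a'}])+\frac1q+\sum_{b=a}^mv_b+\frac7q=f(\pi)+\sum_{b=a}^{a'}v_b+\frac8q\le f(\pi)+\frac9q .
$$

*Step 4: the value of $\sigma$.* In both cases, $\sigma$ arises from $\pi$ by inserting at most $2\sum_{b\le m}q\ell_b\le2k/q$ entries.

Consider the end $i=pk/P$ of page $p$. At most $2k/q$ items of $\pi[i]$ are missing from $\sigma[i]$. Given $\sigma[i]$, each has $h_p$-marginal at most $\rho_i(\sigma)\le U(\sigma)/i\le2P/k$. Thus $h_p(\pi[i])\le h_p(\sigma[i])+4P/q$. Summing over the pages gives the second part of (5). ∎

*Proof of Theorem 3.* Run Algorithm 1 on this system with $\eta=1/(3q^3N)$. By Lemma 1, Theorem 1 and Lemma 2, the window $I$ of a random round satisfies

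$$
f_I(z_I)\ge G_\varepsilon(f_I)-\varepsilon/2
$$

with probability at least $1-2\eta$. Bandit feedback costs a further $2\eta$ per round, by Theorem 2. Since $\varepsilon/2+4\eta\le\varepsilon$, inequality (1) follows.

Finally, $D=\exp(O(q^4\log q))$ and $M=O((k^2\ln n+N)D^2)$. Fewer than $D$ levels are active, and each evaluates at most $Q'=O(N^2nk)$ points per round. All the stated bounds therefore hold with $C=\mathrm{poly}(D)$. ∎

### 6.4. Limits of the Transformation

The following bounds hold for $P=1$ and full information. The *cost* of a learner is its number of rounds plus its number of oracle evaluations. Parts (a) and (b) place no other limit on computation.

**Theorem 4.** *Let $d\ge4$.*

*(a) Let $k=d^2$ and $n=2k$. For every learner of cost at most $2^d/(2k)$, there is a reward sequence on which its expected average reward is at most $1-\frac1{2(k+1)^2}$. Yet $G_\varepsilon(f)\ge1-\varepsilon$ for every $\varepsilon\ge0$ and every mixture $f$ of the rewards.*

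*(b) Let $k=3d$, $n=k2^{2^d}$, $T\le2^{2^d-1}$ and $\varepsilon=1/(544k(k+1)^2)$. For every learner of cost at most $n^{d-2}$, there are a number $v$ and a reward sequence on which its expected average reward is at most $v-2\varepsilon$. Yet $G_\varepsilon(f)\ge v$ for every mixture $f$ of the rewards.*

*(c) For every $\gamma\in(1-1/e,1]$ there is $\varepsilon>0$ with the following property. Unless NP = RP, no polynomial-time learner has expected average reward at least $\gamma G_\varepsilon(f_{[T]})-\varepsilon$ for all $T\ge\mathrm{poly}(n)$.*

Part (a) rules out achieving (1) at cost $\mathrm{poly}(n,1/\varepsilon)$. It also rules out efficient $\mathrm{poly}(n)\,T^{1-\Omega(1)}$ regret against the benchmark of Tajdini et al. when rewards are adversarial.

In part (b), $\log(2k\log n)=O(d)$. So if a learner makes a fixed polynomial number of evaluations per round, the exponent $C$ in its full information horizon must be $\Omega(2^d/d)=\exp(\Omega(\varepsilon^{-1/3}))$.

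## Appendix A. Proofs of Section 6.4

### A.1. Two Tools

*Encoding strings.* Let $\Sigma$ be an alphabet, and take $[k]\times\Sigma$ as the set of items. Identify a string $x$ of length at most $k$ with the set $\{(i,x_i)\}$. Extend any $[0,1]$-valued function $\psi$ on such strings by zero to all other sets. Put $\kappa=(k+1)^{-2}$ and

$$
f(S)=\kappa\big(\varphi(|S|)+\psi(S)\big),\qquad \varphi(i)=(k+1)^2-(k+1-i)_+^2. \tag{8}
$$

Since $\varphi(k)+1=(k+1)^2$, the function $f$ takes values in $[0,1]$. It is monotone because $\varphi(i+1)-\varphi(i)\ge1$ for $i\le k$.

For $|S|<k$, $|S|=k$ and $|S|>k$, the second difference of $\varphi$ is $-2$, $-1$ and $0$, respectively. The corresponding second differences of $\psi$ are at most $2$, $1$ and $0$. So $f$ is submodular.

*Hidden passwords.* Our rewards depend on independent uniform *passwords* in $\Sigma^d$, each with a release round. A password is *secret* in round $t$ if its release round is at least $t$. A *guess* tests whether a secret password equals a given word.

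**Lemma 3.** *Suppose that the following hold in every round $t$.*

1. *Any evaluation of an earlier reward can be computed from the nonsecret passwords and at most $k$ guesses.*
2. *The action and the nonsecret passwords determine at most $k$ guesses, and the reward is at most $v_0$ if they all fail.*

*Then, for a learner of cost $R$, all rewards are at most $v_0$ with probability at least $1-kR/|\Sigma|^d$.*

*Proof.* Simulate the learner while answering every guess negatively. In this simulation, each guess is independent of the password it tests, so it is correct with probability $|\Sigma|^{-d}$. If none of the at most $kR$ guesses is correct, the simulation agrees with the real run. ∎

In both constructions below, averaging over the passwords yields one fixed hard sequence.

### A.2. Proof of Theorem 4(a)

Let $\Sigma=\{0,1\}$, and split the $k$ positions into $d$ fields of length $d$. Take a complete binary tree with leaves $0,\dots,2^d-1$ from left to right. Each internal node has a password, whose release round is the first leaf of its right subtree.

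A string of length $k$ walks down from the root, reading one field per node. It turns right exactly when the field equals the node's password. For $1\le t<2^d$, let $\psi_t(x)=1$ if some extension of $x$ reaches a leaf numbered at least $t$, and let $\psi_t(x)=0$ otherwise. Define $f_t$ by (8).

*Greedy.* Every set of size less than $k$ can be extended by a new item without decreasing any $\psi_t$. If the set is a string, follow the extension that reaches the largest leaf. Otherwise every $\psi_t$ is already zero.

For any mixture $f$ and any list $\sigma$, it follows that $\rho_i(\sigma)\ge\kappa(\varphi(i)-\varphi(i-1))$. Since $f(\emptyset)=\kappa$, we get $U(\sigma)\ge1$. Hence $G_\varepsilon(f)\ge1-\varepsilon$.

*The learner.* Consider evaluating $\psi_{t'}(x)$ in a round $t>t'$. Each complete field needs at most one guess. Suppose an incomplete field is read at a node whose password is secret. That field can be completed so as to turn left, and the left subtree has a leaf numbered at least $t-1\ge t'$. So the value is $1$, whatever the password. This verifies condition 1 of Lemma 3.

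A reward above $1-\kappa$ in round $t$ requires a full string that reaches a leaf numbered at least $t$. The password at its last right turn has that leaf as its release round, so it is secret. This verifies condition 2 with $v_0=1-\kappa$. By Lemma 3, the expected average reward is at most $1-\kappa/2$. ∎

### A.3. Proof of Theorem 4(b)

Take a complete binary tree with levels $0,\dots,2^d-1$, and number its leaves from $1$, left to right. Let $\Sigma$ consist of its nodes and one spare symbol, so that $|\Sigma|=2^{2^d}$. Leaf $\tau$ has a password $w_\tau$ with release round $\tau$. In round $t$, a string collects points as follows.

- The first $d$ positions perform a binary search over levels. They maintain a current node, initially the root. If that node has level $\lambda$, position $j$ *probes* level $\lambda+2^{d-j}$. If $x_j$ is a node of the probed level, it becomes the current node, and earns one point when leaf $t$ is in its subtree. Any other symbol *declines* the level and earns $1/4$ of a point.
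- Let $\tau_1$ and $\tau_2$ be the first and last leaves in the subtree of the final node. The remaining positions form two fields of length $d$. If $t\ge\tau_i$, each symbol of field $i$ that agrees with $w_{\tau_i}$ earns one point.
- A single bonus of $16k$ points is earned once some field $i$ with $t\le\tau_i$ equals $w_{\tau_i}$.

Set $\psi_t(x)=\frac12+\text{points}/(34k)$, and define $f_t$ by (8). Let $v=\kappa\big(\varphi(k)+\frac12+\frac3{34}\big)$.

*Greedy.* View a mixture as a distribution of $t$ over the leaves, and consider a list of slack at most $\varepsilon$. Each of its steps extends a string, since any other step has error at least $\kappa/2$. Each symbol earns, in expectation, within $1/16$ of a point of the best symbol.

Hence every accepted node has probability at least $3/16$, and every node on a declined level has probability at most $5/16$. By induction, after position $j$ the level $\lambda+2^{d-j}$ either equals $2^d$ or has been declined. So the final node has probability at least $3/16$, and it is either a leaf or has probability at most $5/8$. In the latter case, mass at least $3/16$ lies on one side of it.

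In every case, some $i\in\{1,2\}$ satisfies

$$
\Pr[t\ge\tau_i]\ge\tfrac3{16}\qquad\text{and}\qquad\Pr[t\le\tau_i]\ge\tfrac3{16}.
$$

The first inequality forces the list to spell $w_{\tau_i}$ in field $i$. The second then gives an expected bonus of at least $3k$. Thus $G_\varepsilon(f)\ge v$.

*The learner.* Earlier rewards depend on secret passwords only through the bonus, which takes at most two guesses. Earning the bonus in the current round requires a secret password. Without the bonus, an action has at most $k$ points, and so its reward is at most $v-\kappa/17$. Lemma 3 therefore applies.

Since $n^{d-2}\le|\Sigma|^{d-1}$, the exceptional event has probability at most $k/|\Sigma|\le1/100$. On that event, rewards exceed $v-\kappa/17$ by at most $\kappa$. The expected average reward is thus at most $v-\kappa/17+\kappa/100\le v-2\varepsilon$. ∎

### A.4. Proof of Theorem 4(c)

We use the following form of Feige's theorem (Feige 1998; see also Feige et al. 2004). The input is a family of sets, each covering a $1/k$ fraction of a universe. For every $\delta>0$, it is NP-hard to distinguish two cases:

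- some $k$ sets partition the universe;
- no $k$ sets cover more than a $1-1/e+\delta$ fraction.

Choose $\delta$, the reciprocal of an integer, with $\gamma(1-\delta)-2\delta\ge1-1/e+2\delta$. Let $\varepsilon=\delta^3/4$, and let $T$ be a sufficiently large polynomial with $\delta T$ an integer. Write $\mathrm{cov}(S)$ for the fraction covered by $S$.

Suppose that a subfamily $O$ partitions the universe. Present $\mathrm{cov}$ for the first $(1-\delta)T$ rounds, and $|S\cap O|/k$ afterwards. We claim that $G_\varepsilon(f_{[T]})\ge1-\delta$.

Call a step *wasted* if it adds no new member of $O$. Such a step gains at most $(1-\delta)/k$. Suppose $w$ steps have been wasted so far and $r$ members of $O$ are missing. Some missing member has uncovered mass at least $(1-w/r)/k$. So wasting the next step incurs error at least $(\delta-w/r)/k$.

Assume that more than $\delta k$ members are missing at the end. Then $r>\delta k$ throughout, and more than $\delta k$ steps are wasted. More than $\delta^2k/2$ of these have $w\le\delta^2k/2$, and each of those has error at least $\delta/(2k)$. The slack then exceeds $\varepsilon$. So a list of slack at most $\varepsilon$ misses at most $\delta k$ members of $O$, which proves the claim.

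A learner as in the statement therefore has expected average coverage at least $\gamma(1-\delta)-\varepsilon-\delta\ge1-1/e+2\delta$ in the first phase. With probability at least $\delta$, it plays a set covering more than $1-1/e+\delta$ during that phase.

The first phase can be simulated without knowing $O$. In the second case of Feige's theorem, no such set exists. This gives a randomized polynomial-time test with one-sided error, so NP = RP. ∎
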